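# Egalitarian Gradient Descent Can Ungrok: The Critical Sample Size Is Dimension Times Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Egalitarian gradient descent (EGD) accelerates grokking by equalizing the singular values of the gradient. To save computation, it is truncated to a rank $r$ and switched off once the model has grokked. We ask what happens if it is left on. For two-layer ReLU networks trained with full batches and weight decay on Gaussian sparse parity in dimension $n$, we show that grokking can then be undone. With far more than $nr$ samples, a grokked network stays grokked forever. Below $nr$, up to logarithmic factors, the training loss becomes negligible while the test loss rises to chance level or above and stays there, even from a start with perfect test accuracy. For untruncated EGD with the exponential loss, accuracy collapses too: with polynomially fewer than $n^{3/2}$ samples, the network becomes no better than a linear classifier. These results concern the trajectory itself, at finite width, and assume no convergence to an optimum.

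## 1 Introduction

A network *groks* when it generalizes long after it has fitted its training set (Power et al., 2022). Saheb Pasand & Dohmatob (2026) shorten this delay with EGD, which replaces the gradient of a layer by its polar factor. Their training loop has two further ingredients, both introduced to reduce cost. The polar factor may be restricted to $r$ leading singular directions, and it is abandoned for the ordinary gradient once validation accuracy is high.

In this work, we ask whether these ingredients also matter statistically. *Does a network that has grokked stay grokked if EGD is left on?*

**Contributions.** We establish the following.

- *A Threshold Set by the Rank.* For full-batch rank-$r$ EGD, the answer changes at $N\approx nr$ samples (Theorem 1). The two sides match up to logarithmic factors, at any polynomial width.
- *Collapse of the Accuracy.* For untruncated EGD at width proportional to $n$, the test error stays above a constant for $N$ up to $n^{2-\zeta}$. For $N$ up to $n^{3/2-\zeta}$, it is at least $1/4-o(1)$ outside a short set of times (Theorem 2).
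- *A Uniform Gradient Bound.* Throughout a spectral-norm ball of constant radius, the hidden-layer gradient has a large nuclear norm under every reweighting of the sample (Lemma 2). Only polylogarithmic overparameterization is needed.

## 2 Related Work

**Ungrokking.** Varma et al. (2023) explain grokking by comparing the efficiency of memorizing and generalizing circuits. They introduce the term *ungrokking* for the loss of generalization when the training set is shrunk below a critical size. We borrow their comparison and prove that the optimizer's rank moves the critical size.

**Implicit Bias of Spectral Updates.** Normalized updates with weight decay enforce a norm constraint (Xie & Li, 2024), which is spectral for orthogonalized updates (Pethick et al., 2025; Chen et al., 2025). Without weight decay, margin results were obtained by Fan et al. (2025), Tsilivis et al. (2025), and Gronich & Vardi (2026). For nonlinear networks, these give stationarity conditions and leave the test error undetermined. Our Lemma 1 is a weight-decay counterpart of the margin monotonicity of Lyu & Li (2020).

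**Overfitting of Spectral Updates.** The closest work is Dragutinović et al. (2026). They analyze the loss of sequential learning in linear networks and linear attention, and observe memorization experimentally. Braun et al. (2026) study how the implicit bias of spectral descent affects overfitting. Jacobs & Burkholz (2026) show that small-batch noise restores sequential learning in deep linear models. We obtain a rank-dependent sample threshold along trajectories of a ReLU network.

**Kernels and Memorization.** On an XOR-type problem, the tangent kernel needs order $n^2$ samples while Euclidean-regularized networks need order $n$ (Wei et al., 2019). Well below $n^2$ samples, rotation-invariant kernel regression learns only a linear approximation (Ghorbani et al., 2021). Our conclusions are similar, although our weights are free to leave the kernel regime. Memorization with nearly as many samples as weights is studied by Daniely (2020), Bubeck et al. (2020), and Montanari & Zhong (2022).

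## 3 Warm-up: A Perfect Network with Idle Neurons

**Data Distribution.** Fix $k\ge2$. Let $x\sim\mathcal N(0,I_n)$ and $y=\operatorname{sign}(x^{(1)}\cdots x^{(k)})$. The signs of $x$ form an instance of sparse parity, and the network sees $x$ itself. The training set consists of $N$ iid pairs $(x_i,y_i)$.

**Model.** Let $f(x)=v^\top\sigma(Wx)$, where $\sigma$ is the ReLU and $W\in\mathbb R^{m\times n}$ has rows $w_j$. The loss $\ell(u)$ is either $\log(1+e^{-u})$ or $e^{-u}$. Write
$$L=\frac1N\sum_i\ell(y_if(x_i)),\qquad R=\mathbb E\,\ell(yf(x)),\qquad \mathrm{Err}=\mathbb P(yf(x)\le0).$$
With $\alpha_i=-\ell'(y_if(x_i))/N$, the hidden-layer gradient is
$$G=-\operatorname{diag}(v)\,B(W,\alpha\odot y),\qquad B(W,\beta):=\sum_i\beta_i\,\sigma'(Wx_i)x_i^\top .$$
Each occurrence of $\sigma'(0)$ may take any value in $[0,1]$.

**Dynamics.** For an integer $r\le\min(m,n)$, let $\mathcal Q_r=\{Q:\|Q\|_{\rm op}\le1,\ \|Q\|_*\le r\}$. The maximum of $\langle G,Q\rangle$ over $\mathcal Q_r$ is the sum $\|G\|_{(r)}$ of the $r$ largest singular values. It is attained by the rank-$r$ EGD update.

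As in the parity experiments of Saheb Pasand & Dohmatob, only the hidden layer is equalized. For a fixed weight decay $\lambda\in(0,1]$, we study the flow
$$\dot W=-Q-\lambda W,\qquad \dot v=-\nabla_vL-\lambda v,\qquad Q\in\arg\max_{\mathcal Q_r}\langle G,\cdot\rangle. \tag{1}$$
Solutions exist, and our results hold for all of them. If $\lambda W(0)\in\mathcal Q_r$, then $\lambda W$ stays in $\mathcal Q_r$ and
$$F:=L+\tfrac\lambda2|v|^2$$
is nonincreasing (Appendix A.1).

**Example.** Let $k=2$, $r\ge8$ and $\lambda\le1/2$. Four neurons $(\pm e_1\pm e_2)/(4\lambda)$, with output weights $\pm1$, compute
$$f(x)=\frac{|x^{(1)}+x^{(2)}|-|x^{(1)}-x^{(2)}|}{4\lambda}=\frac{y\min(|x^{(1)}|,|x^{(2)}|)}{2\lambda}.$$
Add $\lfloor r/4\rfloor$ idle pairs. Both neurons of pair $j$ equal $e_{j+2}$, and their output weights are $r^{-1/2}$ and $-r^{-1/2}$. Set any remaining neurons to zero. The pairs cancel, so the test error is zero and $F=O(\lambda)$ with high probability.

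Here is a heuristic reason why this network is in danger. Scale to $|v|=\|W\|_{\rm op}=1$. The average test margin of any network is then at most $|We_1|\le1$, whatever the rank. But one neuron can earn an average training margin of order $\sqrt{n/N}$ from sampling noise, so $r$ orthogonal neurons can earn
$$\gamma:=\sqrt{nr/N}.$$

> **Insight #1.** *Each additional singular direction helps memorization, while the parity circuit can use only a bounded number of them.*

When $\gamma$ is large, EGD recruits the idle neurons and inflates the training margins. Weight decay then shrinks $v$ at almost no cost in training loss.

> **Insight #2.** *This pushes $F$ below the value of every network whose test loss is appreciably better than chance. Since $F$ cannot increase, the change is permanent.*

## 4 Main Results: When EGD Ungroks

Fix $A\ge1$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on fixed parameters.

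**Assumption (I).** The initial network is independent of the sample and satisfies $\lambda W\in\mathcal Q_r$, $|v|\le A$ and $|\mathbb Ef|\le A$. At least $r/A$ neurons have $|w_j|\ge1/A$ and $|v_j|\ge1/(A\sqrt r)$.

The example satisfies (I) with $A=4$. So does the usual random initialization when $r=\min(m,n)$, $m\asymp n$ and $\lambda$ is small, with probability arbitrarily close to one for large $A$.

### 4.1 The Critical Sample Size

**Theorem 1.** *Use the logistic loss, and assume (I) and $m\le n^A$. The following hold w.h.p.*

*(A) **Enough data.** If $N/(nr)\to\infty$, then $R(t)\le F(0)+o(1)$ for all $t\ge0$.*

*(B) **Too little data.** If $n\log^5n\le N\le nr/\log^5n$, then for all $t\ge C\log n$,*
$$L(t)=o(1),\qquad R(t)\ge\log2-o(1).$$

The value $\log 2$ is the test loss of the zero predictor.

**Remark 1.** Suppose EGD is switched off at the start, so that $G$ replaces $Q$ in (1). Then $\sup_t|R(t)-L(t)|\to0$ in probability as soon as $N/n\to\infty$ (Appendix A.2). The gap in (B) is therefore caused by equalization.

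### 4.2 Collapse of the Test Accuracy

A large test loss does not by itself rule out correct signs. The next theorem does. Let $\mathrm{Err}_{\rm lin}$ be the infimum of the errors of affine classifiers of $(x^{(1)},\dots,x^{(k)})$. No affine function is correct on all four sign flips of $(x^{(1)},x^{(2)})$, so $\mathrm{Err}_{\rm lin}\ge1/4$.

**Theorem 2.** *Use the exponential loss and $r=\min(m,n)$. Assume (I), $n/A\le m\le An$, and $n^{1+\zeta}\le N\le n^{2-\zeta}$ for a fixed $\zeta>0$. The following hold w.h.p.*

*(A) For all $t\ge1$, the training error is $o(1)$ and $\mathrm{Err}(t)\ge c$. For all $t\ge C\log n$, also $R(t)\ge1-o(1)$.*

*(B) If $N\le n^{3/2-\zeta}$, then*
$$\mathrm{Err}(t)\ge\mathrm{Err}_{\rm lin}-o(1)$$
*for all $t\in[0,\infty)$ outside a set of measure $O(\log n)$.*

**Corollary 1.** *Start from the example, whose test accuracy is 100%. Under Theorem 1(A), its accuracy remains at least $1-O(\lambda)-o(1)$ forever. Under Theorem 2(B), its accuracy exceeds $75\%+o(1)$ for a total time of only $O(\log n)$.*

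**Practical Considerations.** In this model, the truncation rank is a regularization parameter, and $r\ll N/n$ is safe. The original parity experiments use Boolean inputs, the hinge loss and minibatches of size 32, so our theorems do not contradict them. They do suggest that truncation and switching off matter more at large batch sizes.

## 5 Concluding Remarks

Leaving full-batch EGD on can erase a solution that the network already has. On Gaussian sparse parity, the sample size needed to keep that solution is the dimension times the rank, up to logarithmic factors.

**Future Work.** We treat continuous time, exact truncation and a start independent of the sample. Our accuracy lower bounds require the exponential loss and full rank, and the constant in Theorem 2(A) is very small. We have not proved Theorem 2(B) between $n^{3/2}$ and $n^2$ samples. It would also be interesting to find the batch size at which ungrokking begins.

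## Appendix A: Proofs

We use Gaussian concentration, Dudley's bound, contraction and volumetric nets in their standard forms (Vershynin, 2018). For $N\le n^2$, union bounds give the following w.h.p.

- All $|x_i|\le2\sqrt n$, and $|x_i\cdot x_l|\le C\sqrt{n\log n}$ for $i\ne l$.
- Any at most $n/\log^2n$ of the $x_i$ form a matrix with all singular values of order $\sqrt n$. The same holds after projection onto a fixed subspace of dimension $\lceil n/2\rceil$.

Under (I), the initial $f$ is Lipschitz with bounded mean, so $F(0)\le C$ w.h.p.

### A.1 Identities Along the Flow

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds for every choice of $\sigma'(0)$. Put
$$M=\sum_i\alpha_iy_if(x_i)=-\langle G,W\rangle=-\langle\nabla_vL,v\rangle.$$
By convexity, $\lambda W\in\mathcal Q_r$ at all times, so $\|G\|_{(r)}\ge\lambda M$. Almost everywhere,
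$$\begin{aligned}
\dot L&=-\|G\|_{(r)}-|\nabla_vL|^2+2\lambda M\le\lambda M,\\
\tfrac{d}{dt}|v|^2&=2M-2\lambda|v|^2,\\
-\dot F&=(\|G\|_{(r)}-\lambda M)+|\dot v|^2=:D\ge0.
\end{aligned}\tag{2}$$

For existence, replace $\sigma$ by softplus approximations. The inclusion is then upper semicontinuous with compact convex values, and has global solutions. Extract a locally uniform limit, with weak limits of the velocities and activation derivatives. Lower semicontinuity gives $F(t)+\int_0^tD\le F(0)$. Comparing with the chain rule gives $\int_0^t(\|G\|_{(r)}-\langle G,Q\rangle)\le0$, so the limit solves (1).

Let $g$ be $f$ with $x^{(1)}$ set to zero. Then $|f-g|\le|v||x^{(1)}|/\lambda$ and $\mathbb E[yg]=0$. By Jensen's inequality,
$$|\mathbb E[yf]|\le|v|/\lambda,\qquad R\ge\ell(|v|/\lambda).\tag{3}$$

Finally, put $q=\log(1+1/L)$. Both losses satisfy $-u\ell'(u)\le\ell(u)\log(1+1/\ell(u))$. The right side is concave in $\ell(u)$, so $M\le Lq\le1$.

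**Lemma 1.** *Suppose $q(t_0)\ge\kappa$, with $\kappa$ large. Then $q\ge\log\kappa$ and $q\ge c\kappa|v|$ for all $t\ge t_0$. Moreover,*
$$F\le a:=C(\log\kappa/\kappa)^2\qquad\text{for }t\ge T:=t_0+\lambda^{-1}\log\kappa.$$

*Proof.* From $\dot L\le\lambda Lq$ we get $\dot q\ge-\lambda q$. Hence $q\ge b(t):=\kappa e^{-\lambda(t-t_0)}$. While $b\ge3\log\kappa$, we have $M\le q/(e^q-1)\le\kappa^{-2}$, and (2) gives $|v|\le Cb/\kappa$. When $b$ reaches $3\log\kappa$, it follows that $F\le a$. From then on, monotonicity of $F$ gives $|v|\le C\log\kappa/\kappa$ and $q\ge\log(1/a)\ge\log\kappa$. ∎

### A.2 Proof of Theorem 1

**Part (A).** At all times, $L\le F(0)$ and $\sum_j|v_j||w_j|\le|v|\|W\|_F\le C\sqrt r$. By symmetrization and contraction, the expected supremum of $|R-L|$ over such networks is at most $C\sqrt{nr/N}$. Apply Markov's inequality.

**Part (B).** Choose $\rho=\lfloor r/(2A)\rfloor$ of the neurons provided by (I), and let $U$ be their initial weight matrix. By (1) and (2),
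$$\|W(t)-W(0)\|_{\rm op}\le2t,\qquad\|W(t)-W(0)\|_F\le2t\sqrt r,\qquad|v(t)-v(0)|^2\le Ct.$$
For $t$ below a small constant, a set $J$ of at least $7\rho/8$ chosen neurons therefore has $|v_j|\ge1/(2A\sqrt r)$. With the subscript $J$ denoting these rows,
$$\|G\|_{(r)}\ge\|G_J\|_*\ge cr^{-1/2}\|B(W,\alpha\odot y)_J\|_*.\tag{4}$$
Since $\alpha_i\le1/N$, Lemma 2(i) gives, for $t\le\gamma^{-1/2}$,
$$\|G\|_{(r)}\ge\gamma\big(c\sqrt N\|\alpha\|_2-o(1)\big).$$

By Lemma 3, the empirical root mean square of $f-\mathbb Ef$ is at most $C(1+t\gamma)$. Each label occurs in at least a third of the sample, and $\ell(u)\ge\max(-u,0)$. Thus $L\le C$ forces $|\mathbb Ef|\le C(1+t\gamma)$ too. Using $\ell(u)\le-2\ell'(u)(1+|u|)$ and Cauchy–Schwarz,
$$L\le C(1+t\gamma)\sqrt N\|\alpha\|_2.$$
In the time variable $s=\gamma t\le\sqrt\gamma$, equation (2) now yields
$$\frac{dL}{ds}\le-\frac{cL}{1+s}+\varepsilon_n,\qquad\varepsilon_n\to0.$$
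So $L\le C(1+s)^{-c}+\varepsilon_ns$, which is $o(1)$ at $s=\min(\sqrt\gamma,\varepsilon_n^{-1/2})$. Apply Lemma 1 with some $\kappa\to\infty$, $\kappa\le n$. Then $F=o(1)$ for $t\ge C\log n$, and (3) finishes the proof. ∎

**Proof of Remark 1.** The equation for $|v|^2$ is unchanged, so $|v|\le C$. If $X$ is the data matrix, then $\|G\|_F\le|v|\|X\|_{\rm op}/\sqrt N\le C$. Hence $\|W-e^{-\lambda t}W(0)\|_F\le C$.

The networks with hidden layer $e^{-\lambda t}W(0)$ and $|v|\le C$ have Rademacher complexity $O(\sqrt{r/N})$. With Rademacher signs $\epsilon_i$, the bounded perturbation adds at most
$$\frac CN\,\mathbb E\sup_w\Big|\sum_i\epsilon_i\mathbf 1\{w\cdot x_i>0\}x_i\Big|\le C\sqrt{\frac{n\log(eN/n)}N},$$
since there are at most $(eN/n)^n$ activation patterns. Contraction concludes. ∎

### A.3 Proof of Theorem 2

**Part (A).** Now $\|\alpha\|_1=L$. By (4) and Lemma 2(ii), $\|G\|_*\ge c\gamma L$ on $[0,t_0]$, for a constant $t_0\le1$. On this interval, (2) gives $\dot q\ge c\gamma-2\lambda q$. Lemma 1 therefore applies with $\kappa=c\gamma$. This gives $L=o(1)$ for $t\ge t_0$ and, by (3), the claim about $R$.

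By Jensen's inequality, for all $t\ge t_0$,
$$\frac1N\sum_iy_if(x_i)\ge\log\frac1L\ge\frac q2\ge c\gamma|v|.\tag{5}$$
The network $g$ from A.1 also has average training margin at least $c\gamma|v|$, because the two averages differ by $O(|v|)$. Lemma 4 shows that $f$ and $g$ both have variance at least $c|v|^2$.

Since $g$ is $C|v|$-Lipschitz, $\mathbb Eg^4\le C(\mathbb Eg^2)^2$. By Paley–Zygmund, $\mathbb P(|g|\ge c_1|v|)\ge c$ for some $c_1>0$. On the intersection with the independent event $|x^{(1)}|<c_1\lambda$, the sign of $f$ does not depend on the sign of $x^{(1)}$. Half of these inputs are misclassified, so $\mathrm{Err}\ge c$.

**Part (B).** Here $a\asymp N\log^2n/n^2$. For $t\ge T$ we have $\|\alpha\|_1\le a$ and $|v|^2\asymp a$. The lower bound on $|v|$ follows from (5), $q\ge\log\kappa$, and the margin upper bound in Lemma 4.

Since $\int_T^\infty D\le a$, we have $D\le a/\log n$ outside a set of measure at most $\log n$. Fix such a time. All estimates below are uniform in it.

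*Step 1: heavily weighted samples contribute little.* Set
$$\theta=\frac1{n\log^2n},\qquad I=\{i:\alpha_i>\theta\},\qquad |I|\le s:=\lceil a/\theta\rceil\le\frac{CN\log^4n}{n}.$$
Samples in $I$ have negative margins, because $N\theta>1$. Split $G=G'+G''$ into the contributions of $I$ and its complement. Let $\Pi$ project onto the span of $\{x_i:i\in I\}$, so that $G'\Pi=G'$.

For $i\notin I$, the facts at the start of the appendix give $|\Pi x_i|\le C\sqrt{s\log n}$. Since $N\le n^{3/2-\zeta}$,
$$\|G''\Pi\|_*\le Ca\sqrt{as\log n}=o(a).$$
Put $P=-\lambda W$. By (2), $\|G\|_*=\langle G,P\rangle+o(a)$, and $\langle G,P\rangle=\lambda\langle\dot v+\lambda v,v\rangle=O(a)$. Negative margins give $\langle G',P\rangle\le0$. Therefore
$$\|G\Pi^\perp\|_*\ge\langle G\Pi^\perp,P\rangle\ge\|G\|_*-o(a).$$
Also $\|G\|_*^2\ge\|G\Pi\|_*^2+\|G\Pi^\perp\|_*^2$. Indeed, $c_1Q_1\Pi+c_2Q_2\Pi^\perp$ is a contraction whenever $Q_1,Q_2$ are and $c_1^2+c_2^2=1$. It follows that $\|G\Pi\|_*=o(a)$, and hence $\|G'\|_*=o(a)$.

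*Step 2: the output weights are spread out.* Split
$$\dot v+\lambda v=\sum_i\alpha_iy_i\sigma(Wx_i)=\phi'+\phi''$$
in the same way. Since $v_j\phi'_j=-\langle G'_j,w_j\rangle$, we have $\sum_j|v_j\phi'_j|\le\|G'\|_*/\lambda=o(a)$.

Off $I$, the weights are at most $\theta$ and sum to at most $s\theta$. Thus $|\phi''_j|$ is at most $\theta$ times the sum of the $s$ largest $|w_j\cdot x_i|$, which gives
$$|\phi_j''|\le C\theta\sqrt{sn}\,|w_j|\le C\sqrt a\,|w_j|/\log n.$$
Let $\beta=(\log n)^{-1/2}$ and $E=\{j:|v_j|>\beta\sqrt a\,|w_j|\}$. On $E$, $|\phi_j''|\le C\beta|v_j|$. Hence
$$\lambda|v_E|^2\le|v||\dot v|+o(a)+C\beta|v|^2=o(a).$$

*Step 3: the network is nearly affine in the relevant coordinates.* Divide $f$ by $|v|$. The neurons in $E$ compute an $o(1)$-Lipschitz function. Replacing it by its mean costs $o(1)$ in $L^2$.

Apply the Ornstein–Uhlenbeck semigroup for time $\beta$, and call the result $\tilde f$. This costs $O(\sqrt\beta)$ in $L^2$, as the function is $C$-Lipschitz. The smoothed ReLU has second derivative $O(\beta^{-1/2})$, and $|v_j|/|v|\le C\beta|w_j|$ off $E$. Consequently,
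$$|\nabla\tilde f|\le C,\qquad\|\nabla^2\tilde f\|_{\rm op}\le C\sqrt\beta,\qquad\operatorname{Var}\tilde f\ge c.$$
Chatterjee (2009, Theorem 2.2) bounds the total variation distance from $\tilde f(x)$ to the Gaussian with the same mean and variance by
$$2\sqrt5\,(\mathbb E|\nabla\tilde f|^4)^{1/4}(\mathbb E\|\nabla^2\tilde f\|_{\rm op}^4)^{1/4}/\operatorname{Var}\tilde f=o(1).$$
So an $o(1)$ perturbation in $L^2$ changes the sign of $\tilde f$ with probability $o(1)$.

Both $f/|v|$ and the first-order Taylor expansion of $\tilde f$ in $(x^{(1)},\dots,x^{(k)})$ at zero are such perturbations. Given the other coordinates, the latter is an affine classifier. Its error is therefore at least $\mathrm{Err}_{\rm lin}$. ∎

### A.4 Technical Lemmas

**Lemma 2.** *Let $U\in\mathbb R^{\rho\times n}$ be fixed, with $\rho\le n/2$, $\|U\|_{\rm op}\le1/\lambda$ and row norms at least $1/A$. Suppose $n\log^5n\le N\le Cn\rho/\log^5n$. Each statement below holds w.h.p., simultaneously for all $\|V-U\|_{\rm op}\le\delta$, all row sets $|J|\ge7\rho/8$, all $\alpha\in\mathbb R^N$, and all choices of $\sigma'(0)$.*

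*(i) If $\delta\to0$ and $\|\alpha\|_\infty\le1/N$, then*
$$\|B(V,\alpha)_J\|_*\ge\rho\sqrt{n/N}\,\big(c\sqrt N\|\alpha\|_2-o(1)\big).$$

*(ii) If $\rho\asymp n$ and $\delta$ is a small enough constant, then*
$$\|B(V,\alpha)_J\|_*\ge c\rho\sqrt{n/N}\,\|\alpha\|_1.$$

*Proof.* We work with the norm
$$K(\alpha)=\sup\{\langle\alpha,e\rangle:\|e\|_\infty\le1,\ \|e\|_2\le\sqrt\rho\}.$$

*Step 1: exponential moments.* We use the following Gaussian Hölder inequality (Chen, Dafnis & Paouris, 2015, Theorem 1). If the $Z_j$ are jointly Gaussian centered vectors and $\operatorname{Cov}(Z)\preceq p\operatorname{diag}(\operatorname{Cov}Z_j)$, then for nonnegative $F_j$,
$$\mathbb E\prod_jF_j(Z_j)\le\prod_j\big(\mathbb EF_j(Z_j)^p\big)^{1/p}.$$
In particular, $\operatorname{sign}(Ux)$ is a $C$-subgaussian vector.

For $\|\Delta\|_{\rm op}\le1$, define
$$h_V(x)=\sigma'(Vx)^\top\Delta x-\mathbb E[\sigma'(Vx)^\top\Delta x],\qquad b_{V,\tau}(x)=\sum_j\mathbf 1\{|V_jx|\le\sqrt\tau\}|\Delta_jx|.$$
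For $V,V'$ in the $\delta$-ball with $\|V-V'\|_{\rm op}\le\tau\le1$, and for $|t|\le1$, we claim
$$\mathbb Ee^{t(h_V-h_{V'})}\le e^{C\rho\sqrt\tau\,t^2},\quad
\mathbb Ee^{b_{V,\tau}}\le e^{C\rho\tau^{1/4}},\quad
\mathbb Ee^{\#\{j:|V_jx|\le\sqrt\tau\}}\le e^{C\rho\sqrt\tau}.\tag{6}$$

Take fresh standard Gaussians $\xi_j,\eta_j$. By Jensen's inequality we may replace $\Delta_jx$ by $\Delta_jx+\eta_j$. For the first bound, insert $\sigma'(V_jx+\tau\xi_j)$ between the two activations. By Cauchy–Schwarz, it suffices to treat its difference with $\sigma'(V'_jx)$, allowing $V'=V$.

The $j$th summand is then a function of
$$Z_j=\big(V'_jx,\ (V_j-V'_j)x/\tau+\xi_j,\ \Delta_jx+\eta_j\big).$$
Here $\operatorname{Cov}Z\preceq CI$ and $\operatorname{Cov}Z_j\succeq cI$, so Hölder applies with constant $p$. The summand is bounded by $|Z_{j3}|$ and vanishes unless $|Z_{j1}|\le\tau|Z_{j2}|$, an event of probability $O(\tau)$. Its centered moment generating function at $s$ is thus at most $1+C\sqrt\tau s^2$, for $|s|\le2p$. This proves the first bound. The other two follow in the same way, using events of probability $O(\sqrt\tau)$.

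*Step 2: activation patterns are diverse.* Let $S$ have columns $S_i=\sigma'(Ux_i)_J$. We show that for all $J$ and $\beta\in\mathbb R^N$,
$$\|S\operatorname{diag}\beta\|_*\ge c\sqrt\rho\,K(\beta).\tag{7}$$

Fix a subspace $E$ of dimension $d\le\theta\rho$, where $\theta$ is a small constant. With probability $1-e^{-c\rho}$, the projection of $\operatorname{sign}(Ux_i)_J$ onto $E+\mathbb R\mathbf 1$ has squared norm at most $3\rho/8$. In that case $\operatorname{dist}(S_i,E)\ge\sqrt\rho/4$.

The rank-$d$ projections have a $1/8$-net of size $e^{C\rho d}$. Since $\log N=o(\rho)$, a large integer $C_1$ satisfies
$$2^\rho e^{C\rho d}(Ne^{-c\rho})^{C_1d}\le e^{-\rho d}.$$
Hence w.h.p., for all $J$, $1\le d\le\theta\rho$ and $E$, fewer than $C_1d$ columns lie within $\sqrt\rho/8$ of $E$.

Let $s_l$ be the singular values of $S\operatorname{diag}\beta$, and $\beta^*$ the decreasing rearrangement of $|\beta|$. Taking $E$ to be the leading left singular subspace gives
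$$\sum_{l>d}s_l^2\ge\frac\rho{64}\sum_{i\ge C_1d}(\beta_i^*)^2.$$
Splitting into dyadic blocks, with $d=1,2,4,\ldots\le\theta\rho$, gives
$$K(\beta)\le C\beta_1^*+C\sum_d\sqrt d\Big(\sum_{i\ge C_1d}(\beta_i^*)^2\Big)^{1/2},\qquad
\sum_d\sqrt d\Big(\sum_{l>d}s_l^2\Big)^{1/2}\le C\sum_ls_l.$$
Finally, w.h.p. every $\sigma'(Ux_i)$ has at least $\rho/4$ ones, so $s_1\ge\sqrt{\rho/8}\,\beta_1^*$. This proves (7).

*Step 3: the bound at $U$.* Fix a subspace $H$ of dimension $\lceil n/2\rceil$ orthogonal to the rows of $U$. The projections of the $x_i$ onto $H$ are the rows of a Gaussian matrix $Z$ independent of $S$. Put $Y(\beta)=S\operatorname{diag}(\beta)Z$. We show that for all $J$ and $\alpha$,
$$\|Y(\alpha)\|_*\ge c\sqrt{\rho n}\,K(\alpha).\tag{8}$$

Given $S$, the matrix $Y(\beta)$ has the singular values of $\operatorname{diag}(s_l)\Gamma$, where $\Gamma$ is Gaussian with at most $\rho$ rows. Testing against $\Gamma/\|\Gamma\|_{\rm op}$ and using (7) gives $\mathbb E_Z\|Y(\beta)\|_*\ge c\sqrt{\rho n}K(\beta)$. If $\beta$ has at most $\nu=\lfloor\rho/\log^2n\rfloor$ nonzero entries, this bound holds without the expectation, since those rows of $Z$ have least singular value at least $c\sqrt n$.

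Fix $\alpha$ with $K(\alpha)=1$. Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ holds the $\nu$ largest entries in absolute value. Then $\|\alpha''\|_\infty\le1/\nu$, and testing $\alpha$ against $\alpha''$ gives $\|\alpha''\|_2\le\nu^{-1/2}$. As functions of the remaining rows of $Z$, both $\|Y(\alpha)\|_*$ and $\|Y(\alpha'')\|_*$ are therefore $\sqrt{\rho/\nu}$-Lipschitz.

Let $\mu=\mathbb E_Z\|Y(\alpha'')\|_*$. By symmetry of $Y(\alpha'')$, the mean of $\|Y(\alpha)\|_*$ over those rows is at least $\mu$. Let $\epsilon=\epsilon_0\sqrt{\rho n}$, with $\epsilon_0$ a small constant. Except with probability $e^{-c\rho n/\log^2n}$,
$$\|Y(\alpha)\|_*\ge\mu-\epsilon,\qquad\|Y(\alpha)\|_*\ge\|Y(\alpha')\|_*-\mu-\epsilon.$$
Twice the first inequality plus the second proves (8) for this $\alpha$, since $K(\alpha')+K(\alpha'')\ge1$.

Take a union bound over $J$ and over a $1/n$-net of $\{K=1\}$ in $\ell_1$, which has size $e^{CN\log n}$. The bound $\|Y(\beta)\|_*\le2\sqrt{\rho n}\|\beta\|_1$ extends (8) to all $\alpha$.

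*Step 4: moving from $U$ to $V$.* Identify functions with their vectors of values on the sample, and put $e=h_V-h_U$. We bound norms of $e$. They are seminorms in $\Delta$, so it suffices to take $\Delta$ in a $1/2$-net of size $5^{\rho n}$.

Let $\tau_l=2^{-l}\delta$. Approximate $V$ by $V^l$ from a $\tau_l$-net of the ball, of size at most $(3\cdot2^l)^{\rho n}$, with $V^0=U$. An activation can differ between $V$ and $V^l$ only if $|V^l_jx|\le|(V_j-V^l_j)x|$. Hence on the sample,
$$|h_V-h_{V^l}|\le b_{V^l,\tau_l}+Cn\sqrt{\tau_l}.\tag{9}$$
Chernoff bounds based on (6), at failure probability $e^{-C(l+1)\rho n}$, now give for all $l$ and $u\in\mathbb R^N$
$$\begin{aligned}
\langle u,h_{V^{l+1}}-h_{V^l}\rangle&\le C\big(\tau_l^{1/4}\rho\sqrt{(l+1)n}\,\|u\|_2+(l+1)\rho n\|u\|_\infty\big),\\
\langle u,h_V-h_{V^l}\rangle&\le C_2\big(n\tau_l^{1/4}\|u\|_1+(l+1)\rho n\|u\|_\infty\big).
\end{aligned}\tag{10}$$
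Uniformity in $u$ costs a net of size $5^N$ in the norm on the right side. For the second line, that net is applied to the seminorm $\sum_i|u_i|b_{V^l,\tau_l}(x_i)$.

In case (i), take $\|u\|_\infty\le1/N$ and telescope up to $l=\lceil C\log n\rceil$. This gives
$$\|e\|_1/N\le C\rho\sqrt{n/N}\,\big(\delta^{1/4}+\sqrt{n/N}\log^2n\big)=o\big(\rho\sqrt{n/N}\big).\tag{11}$$

In case (ii), we stop the chain at a different level for each sample, following Ossiander (1987). By the third bound in (6), w.h.p. each sample has at most $C\rho\sqrt\delta$ indices with $|U_jx_i|\le\sqrt\delta$. Then (9) and Cauchy–Schwarz give $\|e\|_\infty\le Cn\delta^{1/4}$.

Let $I_l=\{i:|e_i|\le2C_2n\tau_l^{1/4}\}$, enlarging $C_2$ so that $I_0$ is the whole sample. Then
$$\|e\|_2^2=\sum_{l\ge0}\langle e\mathbf 1_{I_l},h_{V^{l+1}}-h_{V^l}\rangle+\sum_{l\ge1}\langle e\mathbf 1_{I_{l-1}\setminus I_l},h_V-h_{V^l}\rangle.$$
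Apply (10). By the definition of $I_l$, the $\ell_1$ terms total at most $\|e\|_2^2/2$. The others total at most $C\delta^{1/4}(n^{3/2}\|e\|_2+n^3)$. So $\|e\|_2\le C\delta^{1/8}n^{3/2}$, and
$$|\langle\alpha,e\rangle|\le C\delta^{1/8}nK(\alpha).\tag{12}$$

*Step 5: removing the mean.* Let a hat denote row normalization, so that $\mathbb E[\sigma'(Vx)x^\top]=\hat V/\sqrt{2\pi}$. By (8), some contraction $\Delta_0$, supported on $J$ and with rows in $H$, satisfies
$$\langle B(U,\alpha),\Delta_0\rangle\ge c\sqrt{\rho n}K(\alpha),\qquad\langle\hat U,\Delta_0\rangle=0.$$
Extend $\hat U_J$ by zero rows. Since $|\langle\hat V,\Delta_0\rangle|\le C\delta\rho$ and $\langle\hat V,\hat U_J\rangle\ge\rho/2$, some $|t|\le C\delta$ makes $\Delta=\Delta_0-t\hat U_J$ orthogonal to $\hat V$. For this $\Delta$, whose norm is at most $2$,
$$\langle B(V,\alpha),\Delta\rangle=\langle B(U,\alpha),\Delta_0\rangle-t\langle\alpha,\chi\rangle+\langle\alpha,e\rangle,$$
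where $\chi$ is the centered version of $\sum_{j\in J}\sigma(\hat U_jx)$.

The function $\chi$ is $C\sqrt\rho$-Lipschitz. So w.h.p., for all $J$, $\|\chi\|_\infty\le C\sqrt{\rho n}$ and $\|\chi\|_2\le C\sqrt{\rho N}\le C\rho\sqrt n$. The middle term is therefore at most $C\delta\sqrt{\rho n}K(\alpha)$ in absolute value.

Statement (ii) now follows from (12) and $K(\alpha)\ge\sqrt{\rho/N}\|\alpha\|_1$. Statement (i) follows from (11) and
$$K(\alpha)\ge\min\big(N\|\alpha\|_2^2,\sqrt\rho\|\alpha\|_2\big)\ge\sqrt\rho\|\alpha\|_2-\rho/N.\qquad∎$$

**Lemma 3.** *In the setting of Theorem 1(B), w.h.p. the following holds for all $t\le1$. Every network with $|v|\le C$, $\|W\|_{\rm op}\le1/\lambda$ and $\|W-W(0)\|_F\le2t\sqrt r$ satisfies*
$$\sum_i(f(x_i)-\mathbb Ef)^2\le CN(1+t\gamma)^2.$$

*Proof.* It suffices to treat $t=2^l/\gamma\le2$, $l\ge0$. Fix a unit vector $u\in\mathbb R^N$. The process
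$$X_w=\sum_iu_i\big(\sigma(w\cdot x_i)-\mathbb E\sigma(w\cdot x)\big)$$
has $C|w-w'|$-subgaussian increments. By Dudley's bound, its oscillation on the ball of radius $\tau$ around $w_j(0)$ is at most $C\tau\sqrt n$, except with probability $2e^{-n}$. Take a union bound over $j$ and dyadic $\tau\in[t/\sqrt m,4t\sqrt r]$. Also $\mathbb E\sum_jX_{w_j(0)}^2\le Cr$.

Hence the supremum of $\sum_jv_jX_{w_j}$ over these networks has median at most $C(t\sqrt{rn}+\sqrt r)$. This supremum is a $C$-Lipschitz function of $(x_1,\dots,x_N)$. It is therefore at most $C(t\sqrt{rn}+\sqrt N)$, except with probability $e^{-3N}$. A $1/2$-net of vectors $u$ finishes the proof. ∎

**Lemma 4.** *In the setting of Theorem 2, w.h.p. every network with $\|W\|_{\rm op}\le1/\lambda$ has average training margin at most $C\gamma|v|$. For each fixed $\eta>0$, those with average training margin at least $\eta\gamma|v|$ satisfy $\operatorname{Var}f\ge c(\eta)|v|^2$.*

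*Proof.* Rescale to $|v|=1$ and $\|W\|_{\rm op}\le1$. Write $w_j=\sqrt{p_j}\,u_j$ with $u_j$ a unit vector. Then $\sum_jp_ju_ju_j^\top\preceq I$ and $\sum_jp_j\le n$. On the sphere, define the even function
$$\psi(u)=\frac1{\sqrt{nN}}\sum_i\big(y_i|u\cdot x_i|-\mathbb E[y|u\cdot x|]\big).$$
Its increments are $C|u-u'|/\sqrt n$-subgaussian. Chaining gives w.h.p. $|\psi|\le C$ and $|\psi(u)-\psi(u')|\le C|u-u'|^{1/2}$ for all $u,u'$.

Use $\sigma(z)=(z+|z|)/2$. By (3) and $|N^{-1}\sum_iy_ix_i|=O(1)$, the average training margin is
$$\tfrac12\sqrt{n/N}\sum_jv_j\sqrt{p_j}\,\psi(u_j)+O(1).$$
Cauchy–Schwarz gives the upper bound. Under the second hypothesis, since $\gamma\to\infty$,
$$\sum_jv_j\sqrt{p_j}\,\psi(u_j)\ge c\eta\sqrt n.\tag{13}$$

We now approximate $\psi$ by a polynomial of bounded degree. Fix a small $\epsilon>0$. For even $d\ge2$, put
$$\omega_d(u)=\sum_lp_l(u\cdot u_l)^d,\qquad\varphi_d=\psi/(\omega_d+\epsilon).$$
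The function $\omega_d$ takes values in $[0,1]$, is $d$-Lipschitz, and decreases with $d$. Also $\omega_d(u_j)\ge p_j$.

There is an even $d^+>d$, depending only on $d$ and $\epsilon$, such that for every unit $u$,
$$\Big|\sum_lp_l(u\cdot u_l)^{d^+}\big(\varphi_d(u_l)-\varphi_d(u)\big)\Big|\le\epsilon.$$
Indeed, terms with $u_l$ within a small distance $h$ of $\pm u$ are controlled by the modulus of continuity of $\varphi_d$. The others have total weight at most $(1-h^2/2)^{d^+-2}$.

Iterate $d\mapsto d^+$ from $d=2$. The quantity $\sum_jp_j\omega_d(u_j)$ decreases within $[0,n]$. So within $\lceil\epsilon^{-2}\rceil$ steps we find $d$ with
$$\sum_jp_j(\omega_d-\omega_{d^+})(u_j)\le\epsilon^2n.$$
Set $P(u)=\sum_lp_l\varphi_d(u_l)(u\cdot u_l)^{d^+}$. Then
$$|P-\psi|\le\epsilon+C\,\frac{\omega_d-\omega_{d^+}+\epsilon}{\omega_d+\epsilon}.$$
The fraction is at most one, so
$$\sum_jp_j|P-\psi|^2(u_j)\le C\Big(\epsilon n+\sum_j\frac{\epsilon p_j}{p_j+\epsilon}\Big)\le C\epsilon(n+m).$$
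Since $m\le An$, inequality (13) holds with $P$ in place of $\psi$ once $\epsilon=\epsilon(\eta)$ is small.

Its left side is then $\langle\mathsf T,\mathsf T'\rangle$, where
$$\mathsf T=\sum_jv_j\sqrt{p_j}\,u_j^{\otimes d^+},\qquad\mathsf T'=\sum_lp_l\varphi_d(u_l)u_l^{\otimes d^+}.$$
As $|\mathsf T'|^2\le C\epsilon^{-2}\sum_jp_j\omega_{d^+}(u_j)\le Cn/\epsilon^2$, we obtain $|\mathsf T|\ge c\eta\epsilon$.

The Hermite component of $f$ of degree $d^+$ has squared norm $\hat\sigma_{d^+}^2|\mathsf T|^2$, where $\hat\sigma_{d^+}$ is the normalized Hermite coefficient of the ReLU. Every even coefficient is nonzero, and $d^+$ is bounded in terms of $\eta$. Thus $\operatorname{Var}f\ge c(\eta)$. ∎
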